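# Exact Order Recovery by Hankel Nuclear Norm Regularization: White Inputs Succeed, Shaped Inputs Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hankel nuclear norm regularization is meant to produce models of low order, but its statistical guarantees concern estimation error. We ask whether the regularized solution has exactly the order of the true system, and how the answer depends on the input.

With white inputs it does, for every stable multi-input multi-output system whose response settles within the Hankel window. No thresholding or pole separation is needed, one trajectory suffices, and the sample size is logarithmic in the Hankel size $n$.

Input shaping, which gives the estimator its near-optimal sample complexity, destroys this property. Under the standard shape, every consistent tuning overestimates the order of an explicit fifth-order system. More generally, a variance profile that recovers all orders must be nearly constant from a fixed lag up to a lag of order $n/\log n$. It follows that no input shape gives both exact order recovery and polylogarithmic sample complexity.

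## 1 Introduction

Choosing the number of states is a basic step in system identification. Consider a stable system with $p$ inputs, $m$ outputs and a minimal realization $(\mathsf A,\mathsf B,\mathsf C)$ of order $R\ge1$. Its impulse response is $h_t=\mathsf C\mathsf A^t\mathsf B$, $t\ge 0$. Fix $n\ge2$, put $N=2n-1$, and define
$$\mathcal H(x)=[x_{i+j}]_{0\le i,j<n},\qquad \Omega(x)=\|\mathcal H(x)\|_* .$$
For $n\ge R$ the matrix $\mathcal H(h)$ has rank $R$, which motivates $\Omega$ as a convex penalty on the order [1].

**The estimator.** We observe outputs $y_1,\dots,y_T$, and $u_{i,t}$ is the input that multiplies $h_t$ in $y_i$. The Hankel-regularized estimator is
$$\hat h\in\arg\min_x\ \frac1{2T}\sum_{i=1}^T\Big\|y_i-\sum_{t<N}x_tu_{i,t}\Big\|^2+\lambda\,\Omega(x).\tag{HNN}$$

Sun, Oymak and Fazel [2], building on [3], showed that $O(pR\log^2n)$ outputs suffice for single-output systems if the input variance is *shaped* to follow the lengths of the antidiagonals of $\mathcal H$. They also showed that white inputs can require polynomially many outputs in $n$. In experiments, they observed a gap in the singular values of $\mathcal H(\hat h)$ that helps to reveal the order.

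Those experiments did not use shaped inputs. This suggests our question.

> Does (HNN) return a model of exactly the right order, and does input shaping help or hurt?

**Performance criterion.** We ask that $\hat h$ be close to $h$ and that $\operatorname{rank}\mathcal H(\hat h)=R$. An error bound cannot give the second property, because arbitrarily small perturbations of $h$ have full Hankel rank.

## 2 Contributions

- **White inputs recover the order (Sec. 4).** For an explicit range of $\lambda$, the solution of (HNN) is unique and comes from a stable system of order exactly $R$. Poles may be repeated or arbitrarily close.
- **The standard shape does not (Sec. 5.1).** We give a fifth-order system on which every consistent tuning, including data-driven ones, returns too large an order.
- **Only nearly white shapes recover all orders (Sec. 5.2).** This holds with no regularity assumption on the shape. Such shapes need at least of order $\sqrt n/\log n$ noiseless outputs for some first-order system.

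### 2.1 Prior Art

The closest finite-sample results estimate the order in a second step. Djehiche and Mazhar [4] solve (HNN) with white inputs and count the singular values above a threshold. Zheng, Jedra and Proutière [5] threshold a least-squares estimate. Neither determines the rank of the regularized solution, and the guarantees of [2, 3] concern estimation error only.

For general regularizers, exact model selection is governed by an *irrepresentable condition*. See Zhao and Yu [6] for the Lasso, Bach [7] for the unstructured nuclear norm, and Vaiter, Peyré and Fadili [8] for partly smooth penalties, including nuclear norms composed with linear maps. There the condition is a hypothesis on the unknown parameter. We show that white inputs make it automatic for (HNN), and that shapes far from white violate it. Our proofs use the primal-dual witness method [8, 9], and Lemma 6 adapts the necessity arguments of [6–8].

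The geometry behind the positive result is related to the work of Gérard and Grellier [10] on the cubic Szegő equation. They describe the tangent spaces of the manifolds of scalar Hankel symbols of fixed rank and show that the Szegő flow preserves these manifolds. The scalar case of Lemma 1 follows readily from their description. We are not aware of an earlier statistical use of it.

Section 3 fixes the setting, Sections 4 and 5 state the results, and the appendices contain the proofs.

## 3 Problem Setup

For matrices, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the spectral, nuclear and Frobenius norms. For sequences, $\|x\|_2^2=\sum_t\|x_t\|_F^2$. The letters $c,C$ denote positive absolute constants. The noise vectors $z_i\sim\mathcal N(0,\sigma^2I_m)$ are independent of each other and of the inputs.

**Data acquisition.** We use the two models of [2].

- *Multi-rollout.* Here $y_i=\sum_{t<N}h_tu_{i,t}+z_i$ with independent $u_{i,t}\sim\mathcal N(0,w_tI_p)$. The positive vector $w$ is the *shape*. White inputs have $w_t=1$, and the *standard shape* of [2, 3] is $w_t=\min(t+1,N-t)$. Put $\bar\sigma=\sigma$.
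- *Single rollout with white inputs.* Here $y_i=\sum_{t\ge0}h_tu_{i-t}+z_i$ and $u_{i,t}=u_{i-t}$. The $u_k$ are i.i.d. $\mathcal N(0,I_p)$ for $k\ge2-N$ and zero earlier. Put $\bar\sigma=\sigma+\sum_{t\ge N}\|h_t\|$.

**System parameters.** Let $H(x)=[x_{i+j}]_{i,j\ge0}$ be the infinite Hankel matrix, and let $\mu$ be the smallest nonzero singular value of $H(h)$. Let $S$ be the shift $(Sv)_t=v_{t+1}$.

The *settling time* $\tau$ is the least integer such that $\|S^\tau v\|\le\frac12\|v\|$ for every $v$ in the column space or the row space of $H(h)$. In terms of the spectral radius $\varrho(\mathsf A)$, Appendix A.5 shows that
$$\tau\le\frac{2\pi R}{1-\varrho(\mathsf A)}.\tag{1}$$
We call $h$ *settled* if $n\ge C_0\,\tau\log(nmp)$, where $C_0$ is a fixed, sufficiently large absolute constant.

**Subgradients.** Let $H^*$ send a block matrix to its sequence of antidiagonal sums. Let $\mathcal H(x)=U\Delta V^\top$ be a compact SVD, and put $Z_x=UV^\top$, $Q_x=I-UU^\top$ and $Q'_x=I-VV^\top$. Then
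$$\partial\Omega(x)=\{H^*(Z_x+W):\ W=Q_xWQ_x',\ \|W\|\le1\}.\tag{2}$$

**Table 1.** Finite-sample guarantees for order recovery.

| | Estimator | Order obtained from | Growth of the sample size in $n$ |
|---|---|---|---|
| [4] | (HNN) | thresholding | at least linear |
| [5] | least squares | thresholding | at least linear |
| Theorem 1 | (HNN) | rank of the solution | logarithmic |

## 4 Exact Order Recovery with White Inputs

**Theorem 1.** *Let $h$ be settled and let the inputs be white, in either acquisition model. Let $\gamma\in(0,1)$ and $L=m+p+\log(n/\gamma)$, and suppose $T\ge CR^2\tau^2L$. With probability at least $1-\gamma$, the following holds for every $\lambda>0$ with*
$$C\bar\sigma\sqrt{L/T}\ \le\ \lambda\ \le\ \frac{c\,\mu}{R\tau}.$$
*Problem (HNN) has a unique solution $\hat h$. It consists of the first $N$ Markov parameters of a stable system of order $R$, and*
$$\operatorname{rank}\mathcal H(\hat h)=R,\qquad \|\hat h-(h_t)_{t<N}\|_2\le C\lambda\sqrt{R\tau}.$$

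Thus $T\gtrsim R^2\tau^2(1+\bar\sigma^2/\mu^2)L$ outputs suffice. The smallest admissible $\lambda$ requires no knowledge of $R$, $\tau$ or $\mu$. By (1), no separation of the poles is involved.

The Hankel size may exceed the sample size by an exponential factor. This is useful when $\tau$ is unknown. When $\tau$ is known, thresholding with a small $n$ can need fewer samples than Theorem 1.

**Why white inputs work.** Take $m=p=1$ and $\Sigma=\operatorname{diag}(w)$. With unlimited data, optimality reads $\Sigma(h-\hat h)\in\lambda\,\partial\Omega(\hat h)$. If $\hat h$ has order $R$, then $h-\hat h$ is nearly tangent to the manifold of order-$R$ systems. So some subgradient must equal $\Sigma$ times a tangent vector. For $\Sigma=I$, the next lemma provides one.

Let $P_x,P'_x$ be the orthogonal projections onto the column and row spaces of $H(x)$. Let $\mathcal T_x$ be the range of the differential of $(\mathsf A,\mathsf B,\mathsf C)\mapsto(\mathsf C\mathsf A^t\mathsf B)_{t\ge0}$ at a minimal realization of $x$.

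**Lemma 1.** *If $x$ is stable and of finite order, then $H^*(P_xXP_x')\in\mathcal T_x$ for every bounded matrix $X$.*

In the scalar case, write the generating function of $x$ as $a/d$. The singular vectors of $H(x)$ have denominator $d$, and $H^*$ multiplies them in pairs. The result has denominator $d^2$, as does a tangent vector $(\dot ad-a\dot d)/d^2$.

For $n=\infty$, the subgradient with $W=0$ in (2) is therefore already tangent. The whole allowance $\|W\|\le1$ remains available for noise, curvature and truncation.

## 5 The Effect of Input Shaping

In this section $m=p=1$, $\sigma>0$, and the data are multi-rollout. Fix $n$, $w$ and $h$, and let $T\to\infty$.

A *tuning* is any choice of $\lambda_T\ge0$. It may depend on the data and even on $h$. A tuning is *consistent* if $\hat h\to(h_t)_{t<N}$ in probability. The shape $w$ is *order-consistent for $h$* if some consistent tuning has $\mathbb P(\operatorname{rank}\mathcal H(\hat h)=R)\to1$.

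By Theorem 1 with $\lambda_T=T^{-1/3}$, white inputs are order-consistent for every settled system.

### 5.1 Failure of the standard shape

**Theorem 2.** *Let $h_{5k}=3^{-k}$ for $k\ge0$ and $h_t=0$ otherwise, so that $R=5$. Let $w$ be the standard shape. There are numbers $\pi_n\to0$ such that every consistent tuning satisfies*
$$\limsup_{T\to\infty}\ \mathbb P\big(\operatorname{rank}\mathcal H(\hat h)\le5\big)\le\pi_n .$$

This system has five well-separated poles and $\tau\le5$. White inputs recover its order from $O((1+\sigma^2)\log n)$ outputs.

The theorem concerns exact rank. The extra singular values tend to zero with $T$, so a separate thresholding step can still remove them.

### 5.2 Order consistency forces a nearly white shape

One might hope for a compromise, such as $w_t=(t+1)^\alpha$ with small $\alpha>0$, or a shape that grows logarithmically. The next theorem excludes all of these for large $n$. Put $n_*=\lfloor n/(C_0\log n)\rfloor$.

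**Theorem 3.** *For every $\varepsilon>0$ there is an integer $t_\varepsilon$, depending only on $\varepsilon$, with the following property. For any $n$, if a shape $w$ is order-consistent for every settled system, then*
$$|\log(w_t/w_{t'})|\le\varepsilon\qquad\text{whenever } t_\varepsilon\le t,t'\le n_* .$$

Combining this with the weakness of white inputs on slowly decaying systems, identified in [2], gives a trade-off.

**Corollary 4.** *Let $n$ be sufficiently large and let $w$ be order-consistent for every settled system. There is a stable first-order system $h$ with the following property. Given $T\le c\sqrt n/\log n$ noiseless outputs, with probability at least $3/4$, $h$ does not minimize $\Omega$ among the sequences that fit the data.*

The standard shape recovers the same system from $O(\log^2n)$ noiseless outputs [2, 3].

## 6 Future Directions

We have not shown that the powers of $R$ and $\tau$ in Theorem 1 are optimal, and we have not treated process noise. Theorem 3 concerns inputs that are independent across time. It would be interesting to find out which colored stationary inputs are order-consistent for all systems.

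## References

[1] M. Fazel, H. Hindi, S. Boyd. A rank minimization heuristic with application to minimum order system approximation. *American Control Conference*, 2001.

[2] Y. Sun, S. Oymak, M. Fazel. System identification via nuclear norm regularization. arXiv:2203.16673.

[3] J.-F. Cai, X. Qu, W. Xu, G.-B. Ye. Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction. arXiv:1503.02893.

[4] B. Djehiche, O. Mazhar. Efficient learning of hidden state LTI state space models of unknown order. arXiv:2202.01625.

[5] F. Zheng, Y. Jedra, A. Proutière. Minimal order recovery through rank-adaptive identification. arXiv:2506.08720.

[6] P. Zhao, B. Yu. On model selection consistency of Lasso. *JMLR* 7, 2006.

[7] F. Bach. Consistency of trace norm minimization. *JMLR* 9, 2008.

[8] S. Vaiter, G. Peyré, J. Fadili. Model consistency of partly smooth regularizers. arXiv:1405.1004.

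[9] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2009.

[10] P. Gérard, S. Grellier. The cubic Szegő equation. *Ann. Sci. Éc. Norm. Supér.* 43, 2010. arXiv:0906.4540.

[11] V. Peller. *Hankel Operators and Their Applications.* Springer, 2003.

[12] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## Appendix A. Proof of Exact Order Recovery (Thm. 1)

We minimize the objective over order-$R$ systems near $h$, and then certify that this minimizer solves (HNN).

Sequences are identified with their generating functions $x(\zeta)=\sum_t x_t\zeta^t$. Finite sequences and matrices are padded with zeros, and subscripts such as $x_{<n}$ denote restrictions. We use the dual norms $\|x\|_\infty=\sup_t\|x_t\|$ and $\|x\|_1=\sum_t\|x_t\|_*$.

Let $D(g)$ be the block bidiagonal matrix with $g_{2i}$ in position $(i,i)$ and $g_{2i+1}$ in position $(i,i+1)$. Then
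$$H^*D(g)=g,\qquad\|D(g)\|\le2\|g\|_\infty,\qquad\|D(g)\|_F=\|g\|_2 .$$
If $g$ has length $N$, then $D(g)$ lies in the leading $n\times n$ blocks. By duality,
$$\|x\|_1\le2\|H(x)\|_*,\qquad\|x_{<N}\|_1\le2\Omega(x).\tag{3}$$

### A.1 The tangent space and the proof of Lemma 1

Let $x$ be stable of order $R$. The column and row spaces of $H(x)$ are $R$-dimensional and $S$-invariant. The Beurling–Lax theorem [11] gives real, stable, square all-pass functions $\Theta=\Theta_x$ and $\Psi=\Psi_x$ whose multiplication operators on one-sided sequences are isometries with
$$M_\Theta M_\Theta^\top=I-P_x,\qquad M_\Psi M_\Psi^\top=I-P_x' .$$
For a constant vector $\alpha$, the sequence $S(\Theta\alpha)$ lies in the range of $P_x$, since $\langle\Theta\alpha,\zeta\Theta f\rangle=\langle\alpha,\zeta f\rangle=0$ for one-sided $f$. The same holds for $\Psi$ and $P'_x$.

The map $\mathcal B_xg=\Theta g\Psi^\top$ is unitary on two-sided square-summable sequences. Since $H^*(uv^\top)=u(\zeta)v(\zeta)^\top$, we have
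$$H^*(M_\Theta XM_\Psi^\top)=\mathcal B_xH^*(X),\qquad M_\Theta^\top H(b)M_\Psi=H\big((\mathcal B_x^*b)_{\ge0}\big)\tag{4}$$
for finitely supported $X$ and exponentially decaying $b$. We claim that, among one-sided square-summable sequences,
$$\mathcal T_x=\{b:\ (\mathcal B_x^*b)_{\ge0}=0\}.\tag{5}$$

Write $H(x)=\mathcal O\mathcal C$ with the observability and controllability matrices. A tangent vector $b$ has $H(b)=\dot{\mathcal O}\mathcal C+\mathcal O\dot{\mathcal C}$, so $(I-P_x)H(b)(I-P_x')=0$. By (4), the left side of (5) is contained in the right side.

The right side has dimension $Rp+Rm$. Indeed, on one-sided sequences $\mathcal B_x$ is a product of two isometries whose ranges have these codimensions.

If $\dot{\mathcal O}\mathcal C+\mathcal O\dot{\mathcal C}=0$, then $\dot{\mathcal O}=\mathcal OY$ and $\dot{\mathcal C}=-Y\mathcal C$ for some $R\times R$ matrix $Y$. This $Y$ determines $\dot{\mathsf B}$ and $\dot{\mathsf C}$, and it determines $\dot{\mathsf A}$ through $S\mathcal O=\mathcal O\mathsf A$. The kernel of the differential therefore has dimension at most $R^2$. Hence $\dim\mathcal T_x\ge R(m+p)$, which proves (5).

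Now let $u$ and $v$ lie in the column and row spaces of $H(x)$. Then $\Theta^*u$ and $\Psi^*v$ are supported on negative times, and so is
$$\mathcal B_x^*H^*(uv^\top)=(\Theta^*u)(\zeta)\,(\Psi^*v)(\zeta)^\top .$$
Lemma 1 follows from (5) and linearity. ∎

### A.2 Systems of order $R$ near $h$

Let
$$\mathcal M=\{x:\ \operatorname{rank}H(x)\le R,\ \|H(x-h)\|_*\le\mu/8\}.$$
For $x\in\mathcal M$, the $R$-th singular value of $H(x)$ is at least $7\mu/8$, and $x$ is summable by (3). So $x$ is stable of order $R$. The identity $(I-P_h)P_x=(I-P_h)H(x-h)H(x)^\dagger$ and its counterpart with $x$ and $h$ exchanged give
$$\|(I-P_h)P_x\|_*\le\tfrac17,\qquad\|(I-P_x)P_h\|_*\le\tfrac17.\tag{6}$$
Thus $\|S^\tau P_x\|\le\frac12+\frac17<\frac23$. By $S$-invariance,
$$\|S^kP_x\|\le(2/3)^{\lfloor k/\tau\rfloor}.\tag{7}$$
Both (6) and (7) also hold for the primed projections. The set $\mathcal M$ is closed and bounded in $\ell_2$, and its elements decay uniformly by (7). Hence it is compact.

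We write $\theta$ for any quantity bounded by $C(nmp)^C(2/3)^{n/(2\tau)}$. Its value may change from line to line. Taking $C_0$ large makes every occurrence smaller than any prescribed absolute constant. Factors of $R$ and $\tau$ can be absorbed into $\theta$ because $R\le m\tau\le mn$. (A vector in the column space of $H(h)$ whose first $\tau$ blocks vanish must be zero.)

By (7), truncation to $n$ blocks moves unit vectors of the column and row spaces by at most $\theta$. So $\operatorname{rank}\mathcal H(x)=R$ for all $x\in\mathcal M$. The projection $\bar P_x$ onto the column space of $\mathcal H(x)$ satisfies
$$\|\bar P_x-P_x\|\le\theta,\qquad\|S^k\bar P_x\|\le2(2/3)^{\lfloor k/\tau\rfloor},\tag{8}$$
and $Q_xP_x=0$. The same holds for the row spaces.

**Lemma 2.** *Let $x\in\mathcal M$. If $b\in\mathcal T_x$ or $b=x-h$, then*
$$\|H(b)\|_*\le6\sqrt{R\tau}\,\|b\|_2,\qquad\|b_{\ge n}\|_2\le\theta\|b\|_2 .$$
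*If $b$ has length $N$ and $\mathcal H(b)=\bar P_x\mathcal H(b)$, then $\Omega(b)\le6\sqrt{R\tau}\,\|b\|_2$.*

*Proof.* Take $P'=P_x'$ if $b\in\mathcal T_x$, and $P'=P_h'$ if $b=x-h$. In both cases
$$H(b)=P_xH(b)+(I-P_x)H(b)P'.$$
Any $\tau$ block rows of $H(b)$ have Frobenius norm at most $\sqrt\tau\|b\|_2$. Split the rows into consecutive groups of this size. Then (7) gives
$$\|P_xH(b)\|_F\le\sum_{k\ge0}(2/3)^k\sqrt\tau\|b\|_2=3\sqrt\tau\|b\|_2 .$$
The same bound holds for $\|H(b)P'\|_F$. Both summands have rank at most $R$, which proves the first claim.

For $k=\lfloor n/2\rfloor$ we have $\|b_{\ge n}\|_2\le\|S^kH(b)(S^k)^\top\|_F$. Applying (7) on the left of the first summand and on the right of the second proves the second claim. The last claim follows from the row splitting with (8) in place of (7). ∎

**Lemma 3.** *Let $x\in\mathcal M$ and $\delta=x-h$. Then*

(a) $\|(\mathcal B_x^*\delta)_{\ge0}\|_\infty\le\|\delta\|_2^2/\mu$;

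(b) $\|\mathcal B_x^*a\|_\infty\le4\|\mathcal B_h^*a\|_\infty$ *for every square-summable $a$.*

*Proof.* (a) We have $M_\Theta^\top H(x)=0$, $H(x)M_\Psi=0$ and $H(h)=H(h)H(h)^\dagger H(h)$. Therefore
$$M_\Theta^\top H(\delta)M_\Psi=-\big[M_\Theta^\top H(\delta)\big]\,H(h)^\dagger\,\big[H(\delta)M_\Psi\big].$$
The bracketed factors are the Hankel matrices of $(\Theta^*\delta)_{\ge0}$ and $(\delta\overline\Psi)_{\ge0}$. Each of their block rows and block columns has norm at most $\|\delta\|_2$. So every block of the product has norm at most $\|\delta\|_2^2/\mu$. Now use (4).

(b) Let $\Phi=\Theta_x^*\Theta_h$. On one-sided sequences, the map $f\mapsto(\Phi f)_{<0}$ has the Hankel matrix of $(\Phi_{-1-t})_{t\ge0}$. Since $\|(\Phi f)_{<0}\|=\|P_xM_{\Theta_h}f\|$, its nuclear norm is $\|P_x(I-P_h)\|_*\le1/7$. By (3), $\sum_{t<0}\|\Phi_t\|\le2/7$.

The same argument applies to $\Phi^*$, and $\|\Phi_0\|\le1$. Hence $\sum_t\|\Phi_t\|\le2$, and likewise for $\Phi'=\Psi_x^*\Psi_h$. The claim follows from $\mathcal B_x^*a=\Phi\,(\mathcal B_h^*a)\,\Phi'^\top$. ∎

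The next lemma constructs the dual certificate at finite $n$. For $a$ of length $N$, define the seminorm
$$[a]_x=\|(\mathcal B_x^*a_{<n})_{\ge0}\|_\infty+\|a_{\ge n}\|_\infty .$$
It satisfies $[a]_x\le2\|a\|_2$. For one-sided square-summable $b$,
$$[b_{<N}]_x\le\|(\mathcal B_x^*b)_{\ge0}\|_\infty+2\|b_{\ge n}\|_2.\tag{9}$$

**Lemma 4.** *Let $x\in\mathcal M$, and let $\nu\perp\mathcal T_x$ have length $N$. There is $W=Q_xWQ_x'$ with $H^*(W)=\nu$ and $\|W\|\le2[\nu]_x+\theta\|\nu\|_2$.*

*Proof.* Put $g=(\mathcal B_x^*\nu_{<n})_{\ge0}$, which is supported on $[0,n)$, and let
$$X=M_\Theta D(g)M_\Psi^\top+D(\nu_{\ge n}).$$
Then $\|X\|\le2[\nu]_x$ and $\|X\|_F\le2\|\nu\|_2$.

By (5), $\mathcal B_xg$ is the projection of $\nu_{<n}$ onto $\mathcal T_x^\perp$. Since $\nu\perp\mathcal T_x$, (4) shows that $H^*(X)-\nu$ is the projection of $\nu_{\ge n}$ onto $\mathcal T_x$. By Lemma 2, its norm is at most $\theta\|\nu\|_2$.

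Next we compare $X$ with $W_0=Q_xXQ_x'$.

- The first summand of $X$ is annihilated by $P_x$ on the left and by $P_x'$ on the right. The block indices of $D(g)$ are at most $n/2$, and (7) applies to $S(\Theta\alpha)$ and $S(\Psi\alpha')$ for constant vectors $\alpha,\alpha'$. So the part of this summand outside the leading $n\times n$ blocks has Frobenius norm at most $\theta\|\nu\|_2$.
- The second summand lies in the leading blocks and has block indices at least $(n-1)/2$. By (7), its products with $P_x$ and $P_x'$ have Frobenius norm at most $\theta\|\nu\|_2$.

Together with (8), this gives $\|W_0-X\|_F\le\theta\|\nu\|_2$. Comparing the first $N$ antidiagonal sums yields $\|\nu-H^*(W_0)\|_2\le\theta\|\nu\|_2$.

The residual $\nu-H^*(W_0)$ has length $N$. It is again orthogonal to $\mathcal T_x$, because $Q_xH(b)Q_x'=0$ for $b\in\mathcal T_x$. Repeat the construction on the successive residuals and sum the resulting geometric series. ∎

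### A.3 Concentration

Let $\mathcal Ux=(\sum_{t<N}x_tu_{i,t})_{i\le T}$, and put
$$\hat\Sigma=\mathcal U^*\mathcal U/T,\qquad\xi=\mathcal U^*(y-\mathcal Uh)/T .$$
For $a$ of length $N$, let $\|a\|_\circ=\max(\|a\|_\infty,\|\mathcal B_h^*a_{<n}\|_\infty)$. This norm does not depend on the data. By Lemma 3(b), $[a]_x\le5\|a\|_\circ$ for all $x\in\mathcal M$ at once.

**Lemma 5.** *Let $T\ge\tau^2L$ and $\kappa=C\sqrt{L/T}$. With probability at least $1-\gamma$,*
$$\|\xi\|_\circ\le\kappa\bar\sigma\qquad\text{and}\qquad\|(\hat\Sigma-I)a\|_\circ\le\kappa\|a\|_1\quad\text{for all }a .$$

*Proof.* The norm $\|\cdot\|_\circ$ is the supremum of $\langle f,\cdot\rangle$ over the sequences
$$f=\zeta^t\alpha\alpha'^\top\ \ (0\le t<N),\qquad f=\big(\zeta^t(\Theta_h\alpha)(\Psi_h\alpha')^\top\big)_{[0,n)}\ \ (t\in\mathbb Z),$$
with unit vectors $\alpha,\alpha'$. By the definition of $\tau$, the coefficient norms of $\Theta_h\alpha$ sum to at most $1+2\sqrt\tau$, and likewise for $\Psi_h\alpha'$. So $\|f\|_2\le1$ and $\|f\|_1\le9\tau$.

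In the second family, $f=0$ for $t\ge n$, and $\|f\|_1\le\theta\le1$ for $t<-n$. These functionals are dominated by $\|\cdot\|_\infty$, so only $|t|\le n$ matters. By convexity it also suffices to take $a$ from the first family.

Stack the inputs and the normalized noise into a standard Gaussian vector $\mathbf g$. In both acquisition models, $\mathcal Uf=F\mathbf g$ with $\|F\|_F\le\sqrt T$ and $\|F\|\le9\tau$. Similarly $\mathcal Ua=F_1\mathbf g$ and $y-\mathcal Uh=F_2\mathbf g$, with $\|F_1\|\le1$ and $\|F_2\|\le\bar\sigma$. Also $\mathbb E\hat\Sigma=I$ and $\mathbb E\xi=0$.

The Hanson–Wright inequality [12] states that
$$|\mathbf g^\top X\mathbf g-\operatorname{tr}X|\le C(\sqrt r\|X\|_F+r\|X\|)$$
with probability at least $1-2e^{-r}$. Apply it to $X=F^\top F_i/T$ with $r=CL$. The deviation is at most
$$C\big(\sqrt{L/T}+\tau L/T\big)\|F_i\|\le C\sqrt{L/T}\,\|F_i\| .$$
Each form is multilinear in at most four unit vectors, so passing to $1/8$-nets loses a factor of at most two. A union bound over the nets and the time indices involves at most $Cn^2\,17^{2(m+p)}$ events. ∎

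### A.4 Completing the proof

Work on the event of Lemma 5. The hypotheses let us assume that $\kappa\bar\sigma\le\lambda/100$, and that $\kappa R\tau$ and $\lambda R\tau/\mu$ are below any prescribed absolute constant. If $b$ has length $N$ and $\Omega(b)\le7\sqrt{R\tau}\|b\|_2$, then (3) gives
$$\langle b,\hat\Sigma b\rangle\ge\|b\|_2^2-\kappa\|b\|_1^2\ge\tfrac12\|b\|_2^2.\tag{10}$$

**The restricted minimizer.** Let $x$ minimize the objective of (HNN) over the compact set $\mathcal M$. Put $\delta=x-h$ and $\bar\delta=\delta_{<N}$. By Lemma 2, $\|\delta\|_2\le\frac76\|\bar\delta\|_2$, and (10) applies to $\bar\delta$. Comparing the objective at $x$ and at $h$ gives
$$\tfrac14\|\bar\delta\|_2^2\le\langle\xi,\bar\delta\rangle+\lambda\Omega(\delta)\le2\lambda\Omega(\delta)\le14\lambda\sqrt{R\tau}\,\|\bar\delta\|_2 .$$
Hence
$$\|\delta\|_2\le C\lambda\sqrt{R\tau},\qquad\|H(\delta)\|_*\le C\lambda R\tau<\mu/8.\tag{11}$$

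Small perturbations of a minimal realization of $x$ therefore stay in $\mathcal M$. Along them $\mathcal H(x)$ has constant rank, so $\Omega$ has derivative $\langle s,\dot x\rangle$ with $s=H^*(Z_x)$. Put $\eta=(\xi-\hat\Sigma\bar\delta)/\lambda$. Stationarity says that $\nu=\eta-s$ is orthogonal to $\mathcal T_x$.

**The certificate.** Write $\nu=(e-\bar\delta)/\lambda-s$ with $e=\xi-(\hat\Sigma-I)\bar\delta$. We bound the three terms.

- *Noise.* By Lemma 5, (3) and (11), $\|e\|_\circ\le\kappa\bar\sigma+C\kappa\lambda R\tau\le\lambda/50$. Thus $[e]_x\le\lambda/10$.
- *Curvature.* By (9), (11) and Lemmas 2 and 3(a), $[\bar\delta]_x\le C\lambda^2R\tau/\mu+\theta\lambda\le\lambda/10$.
- *Subgradient.* By Lemma 1, $\tilde s=H^*(P_xZ_xP_x')$ lies in $\mathcal T_x$. By (8), $\|s-\tilde s_{<N}\|_2\le\theta$. Since $\|s\|_2\le\sqrt{nR}$, Lemma 2 gives $\|\tilde s_{\ge n}\|_2\le\theta$. Now (5) and (9) give $[s]_x\le\theta$.

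The same estimates show that $\|\nu\|_2\le C(nmp)^C$. Lemma 4 then provides $W=Q_xWQ_x'$ with
$$\eta=H^*(Z_x+W),\qquad\|W\|\le\tfrac25+\theta<1 .$$
By (2), $\eta\in\partial\Omega(x)$. This is the optimality condition for (HNN), so $x_{<N}$ is a solution.

**Uniqueness.** Any other solution $\tilde x$ has the same fitted outputs, hence the same $\eta$. So $\langle Z_x+W,\mathcal H(\tilde x)\rangle=\Omega(\tilde x)$. As $\|W\|<1$, the column space of $\mathcal H(\tilde x)$ lies in that of $Z_x$.

By Lemma 2, inequality (10) applies to $b=\tilde x-x_{<N}$. Since $\hat\Sigma b=0$, we get $b=0$. Finally $\operatorname{rank}\mathcal H(x)=R$, and (11) is the error bound. ∎

### A.5 Proof of (1)

The restriction $S_0$ of $S$ to the column space or the row space is a contraction with the same eigenvalues as $\mathsf A$. Let $\phi$ be the Blaschke product with these $R$ zeros. Then $\phi(S_0)=0$, and $|\phi'|\le2R/(1-\varrho(\mathsf A))$ on the unit circle.

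The Jackson–Favard theorem gives a trigonometric polynomial $\psi$ of degree at most $k$ with $|\bar\phi-\psi|\le\frac{\pi}{2(k+1)}\max|\phi'|$ on the circle. Apply von Neumann's inequality to the analytic function $\zeta^k-\phi\,\zeta^k\psi$. This gives
$$\|S_0^k\|\le\frac{\pi R}{(k+1)(1-\varrho(\mathsf A))},$$
and (1) follows. ∎

## Appendix B. Proof of Failure with the Standard Shape (Thm. 2)

From now on $m=p=1$, and all sequences are truncated to length $N$. Put $\Sigma=\operatorname{diag}(w)$, $Q=Q_h=Q_h'$ and $s=H^*(Z_h)$. Let $e_0,e_1,\dots$ be the standard basis vectors. By (2), the directional derivative of $\Omega$ at $h$ is
$$\Omega'(h;d)=\langle s,d\rangle+\|Q\mathcal H(d)Q\|_* .$$
Define
$$\mathcal V=\{v:\ Q\mathcal H(v)Q=0\},\qquad\mathcal D=\{d\perp\Sigma\mathcal V:\ \Omega'(h;d)<0\}.$$

**Lemma 6.** *Suppose $\operatorname{rank}\mathcal H(h)=R$. Let $d_1,\dots,d_J\in\mathcal D$ and $G\sim\mathcal N(0,\Sigma)$. Every consistent tuning satisfies*
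$$\limsup_{T\to\infty}\mathbb P(\operatorname{rank}\mathcal H(\hat h)\le R)\le\mathbb P(\langle G,d_l\rangle\le0\text{ for all }l).$$
*Moreover, if $w$ is order-consistent for $h$, then $\Sigma\mathcal V\cap\partial\Omega(h)\ne\emptyset$.*

*Proof.* Put $\delta=\hat h-h$. Optimality gives $\xi=\hat\Sigma\delta+\lambda\eta$ with $\eta\in\partial\Omega(\hat h)$. Subgradients are bounded and $\hat\Sigma\to\Sigma\succ0$. So $\|\delta\|_2=O_P(1)(\|\xi\|_2+\lambda)$.

Suppose $\operatorname{rank}\mathcal H(\hat h)\le R$ and $\delta$ is small. Taking a Schur complement gives $Q\mathcal H(\delta)Q=O(\|\delta\|_2^2)$, so $\delta$ is within $O(\|\delta\|_2^2)$ of $\mathcal V$. Hence $\langle d_l,\hat\Sigma\delta\rangle=o_P(1)\|\delta\|_2$.

By upper semicontinuity of $\partial\Omega$, we have $\langle\eta,d_l\rangle\le\frac12\Omega'(h;d_l)<0$ with probability tending to one. So on the low-rank event, apart from a set of vanishing probability,
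$$\langle\xi,d_l\rangle\le o_P(1)(\|\xi\|_2+\lambda)+\tfrac\lambda2\,\Omega'(h;d_l)\le o_P(1)\|\xi\|_2 .$$
Since $\sqrt T\xi/\sigma$ converges in law to $G$, the first claim follows.

If the subspace $\Sigma\mathcal V$ misses the compact convex set $\partial\Omega(h)$, strict separation gives an element of $\mathcal D$. The first claim then bounds the limiting probability by $1/2$. ∎

**Comb filters.** Let $0\le j<R\le n/4$, $0<\rho\le\frac12$ and $q=\rho^2$. The *comb* has $h_{j+kR}=\rho^k$ for $k\ge0$ and is zero elsewhere. It has order $R$ and $\tau\le R$.

For $0\le i<R$, let $v_i\in\mathbb R^n$ be the unit vector with entries $c_i\rho^k$ at the positions $i+kR$, where $c_i>0$. Each residue class has at least four positions, so
$$1-q\le c_i^2\le1,\qquad c_i^2=1-q+O(q^4).$$
Pair $i$ with the unique $i'\in[0,R)$ for which $i+i'\in\{j,j+R\}$. There are $j+1$ pairs with sum $j$ and $R-j-1$ pairs with sum $j+R$. The matrix $\mathcal H(h)$ is a positive combination of the matrices $v_iv_{i'}^\top$. Hence
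$$Z_h=\sum_iv_iv_{i'}^\top,\qquad\|Qe_i\|^2=1-c_i^2\le q\quad(i<R).\tag{12}$$

The kernel of $\mathcal H(h)$ is spanned by the polynomials $\zeta^i(\zeta^R-\rho)$ with $i<n-R$. So $\mathcal V$ is defined by the recurrence $v_{t+2R}-2\rho v_{t+R}+\rho^2v_t=0$. It consists of the sequences that have the form $(a+bk)\rho^k$ on each residue class $i+kR$, with $a,b$ depending on the class.

**A direction in $\mathcal D$.** Take $R=5$, $j=0$, $\rho=1/3$ and the standard shape. For this shape, $\|v\|_\Sigma:=\langle v,\Sigma v\rangle^{1/2}=\|\mathcal H(v)\|_F$.

Let $v$ be the $\Sigma$-orthogonal projection of $e_0$ onto $\mathcal V$, and let $d=e_0-v$. Then $d\perp\Sigma\mathcal V$ and $\|d\|_\Sigma\le1$. By (12),
$$\Omega'(h;d)=s_0-\langle s,v\rangle+\|Qe_0\|^2=1-\langle s,v\rangle .$$

The vector $v$ is supported on multiples of $5$, with entry $(a+bk)3^{-k}$ at position $5k$. As $n\to\infty$, the Gram matrix in its normal equations converges to the matrix with entries $\sum_k(5k+1)k^l9^{-k}$, $l=0,1,2$. The limiting equations and their solution are
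$$\begin{pmatrix}117/64&261/256\\261/256&3015/2048\end{pmatrix}\binom ab=\binom10,\qquad a=\frac{21440}{24057},\quad b=-\frac{14848}{24057}.$$
By (12), $s_{5k}\to\frac89(1+13k)3^{-k}$. Dominated convergence gives
$$\langle s,v\rangle\to\frac{21}8a+\frac{69}{32}b=1+\frac{23}{2673}.$$
Thus $\Omega'(h;d)\le-1/120$ for all large $n$.

**Many directions.** Fix $J$. For $1\le l\le J$, let $r_l=1-100^{-l}$, and let $f_l$ be the positive multiple of $(r_l^t)_t$ with $\Omega(f_l)=\|f_l\|_\Sigma=1$. Let $\tilde f_l$ be its $\Sigma$-orthogonal projection onto $\mathcal V$.

Since $\operatorname{rank}\mathcal H(\tilde f_l)\le10$, we have $\Omega(f_l-\tilde f_l)\le1+\sqrt{10}<5$. Hence $d_l=d+(f_l-\tilde f_l)/600$ lies in $\mathcal D$. If $\langle G,d_l\rangle\le0$ for all $l$, then
$$\max_l\,\langle G,f_l\rangle\le600\,|\langle G,d\rangle|+\sup\{\langle G,f\rangle:\ f\in\mathcal V,\ \|f\|_\Sigma\le1\}.$$
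The right side has mean at most $604$, because $\dim\mathcal V=10$.

The variables on the left are standard normal. As $n\to\infty$, their pairwise correlations tend to
$$\frac{(1-r_l^2)(1-r_{l'}^2)}{(1-r_lr_{l'})^2}\le\frac1{25}.$$
For large $n$, Slepian's inequality [12] shows that their maximum stochastically dominates $(g_0+\max_{1\le l\le J}g_l)/\sqrt2$, where the $g_l$ are independent standard normals. Let $n\to\infty$ and then $J\to\infty$. The bound in Lemma 6 tends to zero, which proves Theorem 2. ∎

## Appendix C. Proof of Near-Whiteness (Thm. 3) and the Trade-off (Cor. 4)

Combs with $R\le n_*$ are settled. We test the shape against them, using several values of $\rho$ for each $R$. All implied constants below are absolute.

**Lemma 7.** *There is an absolute constant $R_0$ such that the following holds under the hypothesis of Theorem 3. For $j\in\{0,2\}$ and $R_0\le R\le n_*$, the ratios $\omega_k=w_{j+kR}/w_{j+R}$ satisfy*
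$$\omega_2=1+O(R^{-1/6}),\qquad\omega_3=1+O(R^{-1/6}).$$

*Proof.* For each $\rho\le1/2$, Lemma 6 gives a subgradient $\eta=s+H^*(W)\in\Sigma\mathcal V$ at the corresponding comb. For $k\ge0$ with $j+kR<N$, put
$$X_k=\frac{s_{j+kR}}{R\rho^{k-1}},\qquad Y_k=\frac{\eta_{j+kR}}{R\rho^{k-1}},\qquad E_k=Y_k-X_k,\qquad\beta=\frac{w_{j+R}}{Rw_j}.$$
The numbers $\beta$ and $\omega_k$ do not depend on $\rho$.

*Step 1: basic relations.* Counting entries on the antidiagonals in (12) gives
$$0\le X_k\le k+1\quad(k\ge1),\qquad X_k=k(1-q)+O(q^4+1/R)\quad(1\le k\le3).$$

Next, $|W_{ab}|\le\|Qe_a\|\|Qe_b\|$, which is at most $q$ when $a,b<R$. This covers every entry of antidiagonal $j$, and all but $2(j+1)$ entries of antidiagonal $j+R$. Therefore
$$|E_0|\le3q\rho/R,\qquad|E_1|\le q+6/R,\qquad\tfrac12\le\eta_j\le4 .$$

Since $H^*(W)\perp\mathcal V$, we have $\sum_kq^kE_k=\sum_kkq^kE_k=0$. Consequently
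$$\sum_{k\ge2}(k-1)q^{k-2}E_k=\frac{E_0}{q^2}=O\Big(\frac1{R\rho}\Big),\qquad E_1=-\sum_{k\ge2}kq^{k-1}E_k,\tag{13}$$
and
$$\sum_{k\ge2}(k-1)q^{k-2}Y_k=2+O\Big(q+\frac1{R\rho}\Big).\tag{14}$$

Finally, $\eta\in\Sigma\mathcal V$ implies that $Y_k/\omega_k$ is affine in $k$. That is,
$$Y_k=\omega_k\big(kY_1-(k-1)\beta\rho\,\eta_j\big).\tag{15}$$

*Step 2: crude bounds.* Choose a small absolute constant $\rho_0$, put $\rho_1=\rho_0/128$, and take $R_0$ large. Then for $\rho\in\{\rho_0,\rho_1\}$, the sum (14) lies in $[1,3]$ and $Y_1\in[\frac34,2]$.

At $\rho=\rho_0$, some $Y_k$ with $k\ge2$ is positive. By (15), $\beta\rho_0\eta_j<2Y_1$, so $\beta\le8/\rho_0$.

At $\rho=\rho_1$ we then have $\beta\rho\eta_j\le\frac14$, so $Y_k\ge\omega_k$ for all $k\ge2$. Now (14) gives $\omega_k\le3\rho_1^{-2(k-2)}$. By (15), $|E_k|\le C^k$ for all $k\ge2$, uniformly in $\rho$.

*Step 3: expansion.* Let $R^{-1/2}\le\rho\le R^{-1/12}$ and $r=q^2+R^{-1/2}$. Step 2 lets us truncate the series in (13), which gives
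$$E_2+2qE_3=O(r),\qquad E_2=O(q+r),\qquad E_1=O(r).\tag{16}$$
Thus $Y_1=1-q+O(r)$. For $k=2,3$, equation (15) becomes
$$2(1-q)+E_2=\omega_2\big(2(1-q)-\beta\rho\eta_j\big)+O(r),\qquad3+E_3=3\omega_3+O(q+\beta\rho+r).\tag{17}$$
We use three values of $\rho$ in turn.

1. At $\rho=R^{-1/2}$, (16) and (17) give $\omega_2=1+O(R^{-1/2})$. Hence $E_2=-\beta\rho\eta_j+O(r)$ for every $\rho$ in the range.
2. At $\rho=R^{-1/4}$, this identity and (16) give $\beta=O(R^{-1/4})$.
3. At $\rho=R^{-1/12}$, both $\beta\rho$ and $r$ are $O(q^2)$. So $E_2=O(q^2)$, and $E_3=O(q)$ by (16). Now (17) gives $\omega_3=1+O(R^{-1/6})$. ∎

**Proof of Theorem 3.** Put $\ell(x)=\log w_{\lfloor x\rfloor}$. Let $t$ be an integer with $R_0<t\le n_*$. Apply Lemma 7 with $(j,R)=(0,t)$ and with $(j,R)=(2,t-1)$. It shows that $\ell(2t)-\ell(t)$, $\ell(3t)-\ell(t)$ and $\ell(2t)-\ell(t+1)$ are all $O(t^{-1/6})$. Hence so is $\ell(t+1)-\ell(t)$.

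For $k\in\{2,3\}$ and real $x\ge R_0+1$ with $kx\le n_*$, it follows that $|\ell(kx)-\ell(x)|\le Cx^{-1/6}$. Summing a geometric series gives, for integers $a,b\ge0$,
$$|\ell(2^a3^bx)-\ell(x)|\le C_1x^{-1/6}\qquad\text{whenever }2^a3^bx\le n_* .$$

Choose an integer $J>R_0$ with $C_1J^{-1/6}\le\varepsilon/2$. Since $\log3/\log2$ is irrational, the ratio of consecutive elements of $\{2^a3^b\}$ tends to one. So there is $t_\varepsilon$, depending only on $J$, such that every $t\ge t_\varepsilon$ can be written as $2^a3^bx$ with $x\in[J,J+1)$. If also $t\le n_*$, then $|\log w_t-\log w_J|\le\varepsilon/2$. ∎

**Proof of Corollary 4.** By Theorem 3, after rescaling we have $\frac12\le w_t\le2$ on $I=[t_1,n_*]$, where $t_1$ is an absolute constant.

Put $t_*=n_*/(3\log n_*)$, which is of order $n/\log^2n$, and let $h_t=(1-1/t_*)^t$. Then $\Omega(h)\ge t_*/3$ and $\|h\|_2^2\le t_*$. Since $h_{n_*}\le n_*^{-3}$, the restriction $h_I$ satisfies
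$$\Omega(h-h_I)\le\sum_{t\notin I}(t+1)h_t\le C.$$

Let $I_0$ consist of the first $36T$ lags of $I$. A standard Gaussian $T\times k$ matrix has least singular value at least $\sqrt k-\sqrt T-3$, except with probability at most $e^{-9/2}$. So with probability at least $0.9$, the columns of $\mathcal U$ indexed by $I_0$ form a matrix whose $T$ singular values are all at least $\sqrt T$. By Markov's inequality, $\|\mathcal Uh_I\|^2\le20Tt_*$ with probability at least $0.9$.

On both events there is $b$ supported on $I_0$ with $\mathcal Ub=\mathcal Uh_I$ and $\|b\|_2\le\sqrt{20t_*}$. The matrix $\mathcal H(b)$ has at most $t_1+36T$ nonzero rows, each of norm at most $\|b\|_2$. Thus $x=h-h_I+b$ fits the data, and
$$\Omega(x)\le C+CT\sqrt{t_*}<\Omega(h)$$
when $T\le c\sqrt n/\log n$ and $n$ is large. ∎
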